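\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\top}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\ns}[1]{\|#1\|_{\cS}}
\newcommand{\Ns}[1]{\Big\|#1\Big\|_{\cS}}
\newcommand{\ta}{\tilde a}
\newcommand{\ty}{\tilde y}
\newcommand{\tu}{\tilde u}
\newcommand{\tD}{\tilde D}
\newcommand{\Gs}{G_{\rm sg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\med}{med}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

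\begin{document}

\title[Quadratic equations: fast convergence and a sharp threshold]{Solving Systems of Quadratic Equations from $O(nr)$ Measurements: Fast Convergence and a Sharp Threshold for Corrupted Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of $X\in\R^{n\times r}$ from $m$ equations $y_i=a_i^\T XX^\T a_i$ with Gaussian vectors $a_i$. The guarantee of Huang and Xu for exponential-type gradient descent asks for at least order $nr^3$ equations and deteriorates with the condition number. We move the exponential weight from the observations to the residuals. For $m\ge Cnr$, the resulting algorithm starts from zero and converges, for all $X$ simultaneously, with contraction factor $O(\sqrt{nr/m})$. We then allow an adversary to replace a fraction $q$ of the equations, sampling vectors included. A thresholded variant contracts by the factor $q\sqrt{\pi r}+\varepsilon$ with $O_\varepsilon(nr)$ equations, provided $q$ is below a constant depending only on $\varepsilon$. Conversely, for fixed $r$ and $q=1/\sqrt{\pi r}$, efficient statistical query algorithms need the precision of $n^{2-o(1)}$ equations. Thus $1/\sqrt{\pi r}$ is asymptotically the exact threshold for large rank.
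\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $a_1,\dots,a_m$ be independent $\cN(0,I_n)$ vectors. We wish to find $X\in\R^{n\times r}$, up to a right orthogonal factor, from
\begin{equation}\label{eq:model}
y_i=a_i^\T M_*a_i,\qquad M_*:=XX^\T,\qquad i=1,\dots,m.
\end{equation}
This is the measurement model of covariance sketching, and for $r=1$ it is real phase retrieval. Let $\sigma_1\ge\dots\ge\sigma_r$ be the leading eigenvalues of $M_*$, and let $\kappa=\sigma_1/\sigma_r$.

The data $(\ta_i,\ty_i)$ given to the algorithm may differ from $(a_i,y_i)$. For $0\le q\le p$, we call them \emph{$(p,q)$-corrupted} if at most $pm$ pairs have been changed, and at most $qm$ of these changes affect the sampling vector. The changes are arbitrary and may depend on $X$ and on all the $a_i$.

\subsection{Related work}
\subsubsection{Low rank matrix recovery}
Following Sanghavi, Ward and White \cite{SWW}, Huang and Xu \cite{HX} solve \eqref{eq:model} by a spectral initialization and gradient steps on the factor. They damp the $i$-th term of the least squares gradient by $\exp(-my_i/(\alpha\sum_ky_k))$. Their main theorem states that if
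\begin{equation}\label{eq:HX}
m\ge C\frac{\nf X^4}{\sigma_r^2}\,nr\log\frac{Cr\nf X^2}{\sigma_r}
\qquad\text{and}\qquad
\mu\le\frac{c\,\sigma_r^3}{\sigma_1\nf X^6},
\end{equation}
then steps of size $\mu$ contract the squared distance to $X$ by $1-2\mu\sigma_r/7$. Even for $\kappa=1$, this amounts to order $nr^3\log(2r)$ equations and $r^3\log(1/\epsilon)$ iterations. See also Remark \ref{rem:gap}.

Li, Ma, Chen and Chi \cite{LMCC} treat undamped gradient descent for $m\gtrsim nr^4\kappa^3\log n$. Subgradient methods for the $\ell_1$ loss \cite{CCD,TMC} converge locally from $O(nr)$ equations and resist corrupted values $y_i$. The scaled method of \cite{TMC} has a rate free of $\kappa$. These results assume an accurate initial guess. McRae \cite{M1} shows that $O(nr)$ equations make the least squares landscape benign if the factor has enough extra columns; see also \cite{M2}. For dense Gaussian measurement matrices, factorized gradient methods with spectral initialization work with $O(nr\kappa^2)$ measurements \cite{SZ,LH}.

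The sample size $O(nr)$ by itself is not new. Convex programs attain it \cite{CCG,KRT}. So does the hard thresholding method of Foucart and Subramanian \cite{FS}, which applies to \eqref{eq:model} after equations are subtracted in pairs. Theirs is the closest earlier guarantee for an iterative method, since it is global, uniform in $X$ and free of $\kappa$. It uses iterates of rank $100r$ or more and two truncated singular value decompositions per step. Its proved contraction factor exceeds $0.98$ however large $m$ is, and it does not give exact recovery from corrupted data.

\subsubsection{Phase retrieval}
For $r=1$, truncated gradients succeed with $O(n)$ equations \cite{CC}, and a small contraction factor is obtained in \cite{CLL}. Corrupted values are treated in \cite{ZCL,DR}. Corrupted sampling vectors were studied by Buna and Rebeschini \cite{BR}. Das and Batra \cite{DB} tolerate a constant fraction of them in polynomial time with nearly linear sample size; they also discuss concurrent work of Dong et al.\ on the noiseless case. For dense Gaussian measurement matrices, in contrast, a constant fraction of corrupted matrices creates a quadratic statistical query barrier already at $r=1$ \cite{LCD}. We know of no earlier result that determines how many sampling vectors in \eqref{eq:model} may be corrupted when $r$ is large.

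\subsection{Our contribution}
We let the exponential weight depend on the current residual, and prove the following.
\begin{itemize}
\item With $m\ge Cnr$, the gradient step contracts on the whole neighborhood used in \cite{HX}, for every step size $\mu\le1/(10\sigma_1)$ (Theorem \ref{th:local}).
\item An algorithm with $n\times r$ iterates converges from zero with contraction factor $O(\sqrt{nr/m}+\sqrt p)$ on $(p,0)$-corrupted data (Theorem \ref{th:fast}). For exact data this is the order of the restricted isometry constant of dense Gaussian measurements, although rank-one measurements lack that property.
\item A thresholded variant has contraction factor $q\sqrt{\pi r}+\varepsilon$ when a fraction $q$ of the sampling vectors is corrupted (Theorem \ref{th:robust}).
\item The fraction $1/\sqrt{\pi r}$ is a barrier for statistical query algorithms (Theorem \ref{th:lower}). Within this class of algorithms, the preceding result is sharp for large $r$, including the constant $\sqrt\pi$.
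\end{itemize}
All upper bounds hold for every $X$ on one event, and their sample size does not involve $\kappa$. The order $nr$ is optimal, since $M_*$ has $nr-r(r-1)/2$ degrees of freedom.

\subsection{Organization}
Section 2 contains notation and concentration lemmas. The algorithms are described in Section 3, and the results are stated in Section 4. Section 5 derives the convergence theorems from one proposition. That proposition and the lower bound are proved in the Appendix. We have not optimized the absolute constants, and we report no numerical experiments.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the nuclear norm. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. The orthogonal projection onto the column space of $U$ is $P_U$, and
\[
d(U)=\min_{O^\T O=I_r}\nf{U-XO}.
\]
The median of $m$ numbers is the $\lceil m/2\rceil$-th smallest. The letters $c,C$ denote positive absolute constants that may change from line to line.

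Let $\cS$ be the set of symmetric $n\times n$ matrices of rank at most $4r$ and Frobenius norm at most $1$. For symmetric $E$ put $\ns E=\max_{Z\in\cS}\langle E,Z\rangle$. This is the $\ell_2$ norm of the $4r$ largest singular values of $E$. Hence the $j$-th singular value is at most $\ns E/\sqrt j$ for $j\le4r$, and $\nf{EP}\le\ns E$ for every orthogonal projection $P$ of rank at most $4r$.

We set
\[
D_i=a_ia_i^\T-I,\qquad \tD_i=\ta_i\ta_i^\T-I,\qquad u_i(Z)=\langle D_i,Z\rangle,
\]
and write $D$, $u(Z)$ for the same quantities formed from a fresh Gaussian vector. \emph{Throughout the paper we assume}
\begin{equation}\label{eq:standing}
0<\delta\le\delta_0,\qquad m\ge C_*\delta^{-2}nr,
\end{equation}
where $\delta_0$ is a small and $C_*$ a large absolute constant. We put $K=8\log(1/\delta)$.

\subsection{Lemmas}
The first three lemmas are known.

\begin{lemma}\label{lem:gauss}
Let $Z,W$ be symmetric with $\nf Z=1$, and let $u=u(Z)$.
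\begin{enumerate}
\item[(i)] $\E u=0$, $\E[u\,u(W)]=2\langle Z,W\rangle$, and $\E e^{tu}\le e^{2t^2}$ for $|t|\le1/4$. In particular $\E e^{|u|/4}\le3$, and $\nf{\E[\xi D]}\le(2\E\xi^2)^{1/2}$ for any scalar random variable $\xi$.
\item[(ii)] $\PP(|u-x|\le t)\le C\sqrt t$ for all $x\in\R$ and $t>0$.
\item[(iii)] The Kolmogorov distance between $u$ and $\cN(0,2)$ is at most $C\|Z\|$.
\end{enumerate}
\end{lemma}
Indeed, $u=\sum_j\lambda_j(Z)(g_j^2-1)$ with independent standard normal $g_j$. Part (i) is a direct computation, (ii) is the Carbery--Wright inequality \cite{CW} in degree two, and (iii) is the Berry--Esseen theorem. We fix an absolute $c_0\in(0,1)$ such that the bound in (ii) is at most $1/4$ for $t=c_0$.

\begin{lemma}\label{lem:net}
There is a set $\cN_0\subset\cS$ of at most $e^{Cnr}$ matrices of Frobenius norm one such that $\ns E\le2\max_{W\in\cN_0}\langle E,W\rangle$ for all symmetric $E$.
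\end{lemma}
To see this, take a $1/4$-net of the norm-one elements of $\cS$, whose size is bounded in \cite[Lemma 3.1]{CP}. A difference of two elements of $\cS$ is a sum of two orthogonal symmetric matrices of rank at most $4r$. So the approximation error is at most $\frac{\sqrt2}4\ns E$.

\begin{lemma}[{\cite[Lemma 5.4]{Tu}}]\label{lem:tu}
For $U\in\R^{n\times r}$, $\ \nf{UU^\T-M_*}^2\ge2(\sqrt2-1)\sigma_r\,d(U)^2$.
\end{lemma}

The next two lemmas contain all the concentration that we need.

\begin{lemma}\label{lem:sparse}
With probability at least $1-e^{Cnr-\delta^2m}$, we have $\ns{\frac1m\sum_iD_i}\le6\delta$ and
\begin{equation}\label{eq:sparse}
\Ns{\frac1m\sum_iz_iD_i}\le\frac{2K\|z\|_1}{m}+32\delta^2\|z\|_\infty\qquad\text{for all }z\in\R^m.
\end{equation}
\end{lemma}
\begin{proof}
For $W\in\cN_0$, Lemma \ref{lem:gauss}(i) gives $\E e^{\delta u(W)}\le e^{2\delta^2}$ and
$\E e^{(|u(W)|-K)_+/4}\le1+3e^{-K/4}\le e^{3\delta^2}$. By Markov's inequality, each of the bounds
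\begin{equation}\label{eq:tail}
\frac1m\sum_iu_i(W)\le3\delta,\qquad \frac1m\sum_i\big(|u_i(W)|-K\big)_+\le16\delta^2
\end{equation}
fails with probability at most $e^{-\delta^2m}$. The second implies $\frac1m\sum_iz_iu_i(W)\le K\|z\|_1/m+16\delta^2\|z\|_\infty$. Take a union bound and use Lemma \ref{lem:net}.
\end{proof}

\begin{lemma}\label{lem:lip}
Fix $R>0$ and a $1$-Lipschitz function $h:\R\to[-1,1]$ with $h(0)=0$. With probability at least $1-e^{Cnr-\delta^2m}$, for all $Z\in R\cS$ and $|b|\le R$,
\begin{align*}
\Big|\frac1m\sum_ih(u_i(Z)+b)-\E h(u(Z)+b)\Big|&\le CR\delta,\\
\Ns{\frac1m\sum_ih(u_i(Z)+b)D_i-\E\big[h(u(Z)+b)D\big]}&\le CR\delta+C\delta^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $v_i=1$ for all $i$, or let $v_i$ be $u_i(W)$ clipped to $[-K,K]$ for a fixed $W\in\cN_0$. Put
\[
\Xi=\sup_{Z,b}\Big|\sum_i\big(v_ih(u_i(Z)+b)-\E[v_ih(u_i(Z)+b)]\big)\Big|.
\]
Let $\epsilon_i$ be independent random signs. The contraction principle \cite[Theorem 4.12]{LT} states that
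\[
\E\Phi\Big(\frac12\sup_{t\in T}\Big|\sum_i\epsilon_i\varphi_i(t_i)\Big|\Big)\le\E\Phi\Big(\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|\Big)
\]
for bounded $T\subset\R^m$, convex increasing $\Phi\ge0$, and $1$-Lipschitz $\varphi_i$ vanishing at $0$. We symmetrize, apply this conditionally on the $a_i$ with $\varphi_i(t)=v_ih(t/v_i)$, and use Lemma \ref{lem:net}. This gives
\begin{align*}
\E e^{\delta\Xi/R}
&\le\E\exp\Big(4\delta\sup_{Z\in\cS,\,|b|\le1}\Big|\sum_i\epsilon_iv_i(u_i(Z)+b)\Big|\Big)\\
&\le\sum_{Z\in\cN_0}\sum_{\pm}\E\exp\Big(4\delta\Big|\sum_i\epsilon_iv_i(2u_i(Z)\pm1)\Big|\Big).
\end{align*}
Let $\xi=v_1(2u_1(Z)\pm1)$. Then $\E\xi^4\le C$. Since $64\delta K\le1$, also $4\delta|\xi|\le|u_1(Z)|/8+1$. By Cauchy--Schwarz,
\[
\E\cosh(4\delta\xi)\le1+8\delta^2\,\E\big[\xi^2e^{4\delta|\xi|}\big]\le1+C\delta^2.
\]
Therefore $\E e^{\delta\Xi/R}\le4|\cN_0|e^{C\delta^2m}$, and $\Xi\le(C+1)R\delta m$ outside an event of probability $4|\cN_0|e^{-\delta^2m}$.

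The choice $v_i=1$ proves the first claim. For the second, take a union bound over $W$. Removing the clipping changes the average by at most $16\delta^2$, by \eqref{eq:tail}, and the expectation by at most $\E(|u(W)|-K)_+\le12\delta^2$. Lemma \ref{lem:net} completes the proof.
\end{proof}

\section{Exponential-type Gradient Descent with Residual Weights}

\subsection{The exponential-type gradient}
For a symmetric matrix $M$, define the centered residuals and their scale by
\[
e_i=(\ta_i^\T M\ta_i-\ty_i)-\med_j\,(\ta_j^\T M\ta_j-\ty_j),\qquad s(M)=\med_i|e_i|.
\]
If the sampling vectors are exact, put $\omega_i=1$. Otherwise choose, once and for all, any $\omega\in[0,1]^m$ such that
\begin{equation}\label{eq:omega}
\sum_i(1-\omega_i)\le2\delta^2m,\qquad \Ns{\frac1m\sum_i\omega_i\tD_i}\le8\delta.
\end{equation}
This is a convex feasibility problem of the kind used in robust estimation \cite{DKK}. The Appendix shows that it has a solution with slack in both inequalities, so $\omega$ can be found in polynomial time. We define
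\begin{equation}\label{eq:G}
G(M)=\frac1{2m}\sum_{i=1}^m\omega_i\,e_i\exp\Big(-\frac{\delta\,e_i^2}{s(M)^2}\Big)\tD_i,
\end{equation}
with $G(M)=0$ if $s(M)=0$. Our exponential-type gradient at $U$ is $G(UU^\T)U$. The exponential factor is Welsch's weight from robust regression \cite{HW}. Median-based scales were used for phase retrieval in \cite{ZCL}.

\begin{remark}\label{rem:gap}
The weight of \cite{HX} cannot be kept. The proof of the regularity condition \cite[Lemma 5.3]{HX} uses $a_i^\T M_*a_i\ge\sigma_r\|a_i\|^2$, which fails for $r<n$. The condition itself fails too. Take $r=1$, $\|X\|=1$, $m=Cn$, and $U=X+a_1/(4\|a_1\|)$, so that $d(U)\le1/4$. With $z_i=(a_i^\T U)^2$ and the weights $w_i\le1$ of \cite{HX}, the inner product of their gradient with $U$ is $\frac1m\sum_iw_i(z_i-y_i)z_i$. Every summand is at least $-y_i^2/4$. For large $n$, the first is at least $cn^2$ with probability at least $0.9$. The gradient then has norm at least $cn$, and a step of size independent of $n$ leaves the neighborhood of $X$. In \eqref{eq:G}, the offending term is suppressed by its large residual.
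\end{remark}

\subsection{Gradient descent with spectral steps}
A single spectral initialization sees only the larger eigenvalues of $M_*$. We therefore allow a new spectral step whenever the gradient step makes too little progress. The absolute constant $C_1$ below is fixed in Section 5.

\begin{algo}\label{alg:1}
Set $U_0=0$ and $L=\lceil\log_2(9n^3)\rceil$. Given $U=U_k$, put $G=G(UU^\T)$. Call $V\in\R^{n\times r}$ \emph{acceptable} if $s(VV^\T)\le C_1\delta\,s(UU^\T)$. If $s(UU^\T)=0$, set $U_{k+1}=U$. Otherwise let $U_{k+1}$ be the first acceptable matrix produced below.
\begin{enumerate}
\item[1.] \emph{Gradient step.} If $\rank U=r$, try
\[
V=U-\big(I-\tfrac12P_U\big)\,GU\,(U^\T U)^{-1}.
\]
\item[2.] \emph{Spectral step.} Put $B=UU^\T-G$ and $r'=\min\{2r,n\}$. Draw a standard Gaussian $\Omega\in\R^{n\times r'}$, and let $P$ project onto an $r'$-dimensional space containing the range of $B^L\Omega$. Try $V$ such that $VV^\T$ is a nearest positive semidefinite matrix of rank at most $r$ to $PBP$ in Frobenius norm. Repeat with a new $\Omega$ if necessary.
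\end{enumerate}
\end{algo}

No $n\times n$ matrix has to be formed. A gradient step costs $O(mnr)$ arithmetic operations. A spectral attempt costs $O(mnr\log n)$ operations and one eigendecomposition of order $r'$. The scaling in step 1 is that of \cite{LWZ} (compare \cite{TMC}), and step 2 is the randomized power method of \cite{HMT}. Several projected steps before factorized descent were used in \cite{Tu} under the restricted isometry property.

\subsection{A thresholded variant}
To withstand as many corrupted vectors as possible, we follow each exponential-type step with a step that uses only signs. Let $z_0$ be the median of $|\cN(0,1)|$, put $\gamma=\sqrt{\pi/8}/z_0$, and define
\[
\Gs(M)=\frac{\gamma\,s(M)}m\sum_{i=1}^m\omega_i\sgn(e_i)\,\tD_i.
\]
Let $\mathcal T_\theta$ replace each eigenvalue $x$ of a symmetric matrix by $\sgn(x)(|x|-\theta)_+$. For $1\le l\le r$ and a spectral decomposition $Y=\sum_j\lambda_jv_jv_j^\T$, let
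\begin{equation}\label{eq:H}
\cH_l(Y)=\sum_{j\le r}(\lambda_j-\lambda)_+\,v_jv_j^\T,\qquad\lambda=\max\{\lambda_{r+l},0\},
\end{equation}
where $\lambda=0$ if $r+l>n$. This modifies the shift by $\lambda_{r+1}$ in the initializations of \cite{SWW,HX}.

\begin{algo}\label{alg:2}
Given $\varepsilon\in(0,1)$, set $l=\lceil\varepsilon^2r/16\rceil$ and $U_0=0$. With $M=U_kU_k^\T$ and $\theta=\delta^{1/4}s(M)$, compute
\[
M'=M-\mathcal T_\theta\big(G(M)\big),\qquad U_{k+1}U_{k+1}^\T=\cH_l\big(M'-\Gs(M')\big).
\]
\end{algo}

The first half-step removes the large eigenvalues of the error. Unless the error is then already small, the residuals become nearly Gaussian, and the sign step is nearly unbiased. An iteration costs $O(mn^2)$ operations and two eigendecompositions.

\section{Main results}

Assume \eqref{eq:standing}. There is an event $\mathcal E$, depending only on $a_1,\dots,a_m$, with
\[
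\PP(\mathcal E)\ge1-e^{-\delta^2m/2},
\]
on which Theorems \ref{th:local}--\ref{th:robust} hold for every $X\in\R^{n\times r}$ and every corruption that they allow. We begin with the counterpart of \cite[Theorem 4.2]{HX}.

\begin{theorem}\label{th:local}
Let the data be $(\delta^2,0)$-corrupted and let $\rank X=r$. For all $U$ with $d(U)\le\sqrt{\sigma_r/8}$ and all $0<\mu\le1/(10\sigma_1)$,
\[
d\big(U-\mu\,G(UU^\T)U\big)^2\le\Big(1-\frac{\mu\sigma_r}4\Big)d(U)^2.
\]
\end{theorem}

The next theorem needs no initial guess, and its rate does not depend on $X$.

\begin{theorem}\label{th:fast}
Let the data be $(\delta^2,0)$-corrupted. Then $C_1\delta\le1/2$, and Algorithm \ref{alg:1} satisfies
\[
\nf{U_kU_k^\T-M_*}\le C\,(C_1\delta)^k\,\nf{M_*}\qquad\text{for all }k\ge0.
\]
Each iteration makes at most two spectral attempts in expectation. If $\rank X=r$, only gradient steps are used after the first $C\log(2r\kappa)$ iterations.
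\end{theorem}

For exact data we may take $\delta=\sqrt{C_*nr/m}$, which gives the contraction factor $O(\sqrt{nr/m})$. The expected cost of relative accuracy $\epsilon$ is
\[
O\big(mnr\,[\log n\,\log(2r\kappa)+\log(1/\epsilon)]\big),
\]
and it is $O(mnr\log n\log(2/\epsilon))$ for every $\kappa$. Lemma \ref{lem:tu} converts the error bound into a bound on $d(U_k)$.

We now allow corrupted sampling vectors.

\begin{theorem}\label{th:robust}
For every $\varepsilon\in(0,1)$ there is $\delta(\varepsilon)>0$ with the following property. Let $\delta\le\delta(\varepsilon)$, and let the data be $(\delta^2,q)$-corrupted with $q\le\min\{\delta^2,1/\sqrt{\pi r}\}$. Then Algorithm \ref{alg:2} satisfies
\[
\nf{U_kU_k^\T-M_*}\le\big(q\sqrt{\pi r}+\varepsilon\big)^k\,\nf{M_*}\qquad\text{for all }k\ge0.
\]
\end{theorem}

In particular, for $\varepsilon<1/2$, $r\ge r_0(\varepsilon)$ and $m\ge C(\varepsilon)nr$, the iterates converge linearly to $M_*$ when any $(1-2\varepsilon)m/\sqrt{\pi r}$ equations have been replaced. For bounded rank, a constant fraction may be replaced, with $m=O(n)$.

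For the converse we use the statistical query (SQ) model \cite{Kea}. An SQ algorithm of tolerance $\tau$ adaptively chooses functions $\phi:\R^n\times\R\to[-1,1]$. For each, it receives a number within $\tau$ of $\E\phi(\ta,\ty)$. An average over $m$ equations has accuracy of order $m^{-1/2}$, so tolerance $n^{-1+\varepsilon}$ corresponds to $n^{2-2\varepsilon}$ equations.

\begin{theorem}\label{th:lower}
Fix $r\ge1$. There is $q_r<1/\sqrt{\pi r}$ and, for each $X\in\R^{n\times r}$ with orthonormal columns, a rule that alters the vector of a random pair $(a,a^\T XX^\T a)$ with probability $q_r$, such that the following holds.

Fix $\varepsilon\in(0,1)$ and let $X$ be uniformly distributed. Any SQ algorithm making at most $\exp(n^{\varepsilon/2})$ queries of tolerance $n^{-1+\varepsilon}$ to the altered distribution can be given admissible answers for which its output $U\in\R^{n\times r}$ satisfies
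\[
\nf{UU^\T-M_*}\ge0.9\,\nf{M_*}
\]
with probability tending to one as $n\to\infty$.
\end{theorem}

\begin{remark}
The obstruction is computational. By Proposition \ref{pr:main}(a) below, $M_*$ is the only zero of $s$ among symmetric matrices of rank at most $r$, even when a constant fraction $\delta_0^2$ of $O(nr)$ equations is replaced. Theorem \ref{th:lower} concerns SQ algorithms and fixed $r$. It is not a lower bound for all polynomial time algorithms.
\end{remark}

\section{The proof of the main results}

In place of a regularity condition, we show that $G(M)$ approximates the error $M-M_*$ itself. Such estimates are known as restricted approximate invertibility in one-bit compressed sensing \cite{FJPY}. Corrupted vectors add a further error that is not small in $\ns\cdot$. What matters for it is the width of its spectrum.

\begin{definition}
A symmetric matrix $E$ has \emph{type $(\nu,\zeta)$} if
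\[
-\nu_-I-F_-\preceq E\preceq\nu_+I+F_+
\]
for some $\nu_\pm\ge0$ with $\nu_++\nu_-\le\nu$ and some symmetric $F_\pm$ with $\ns{F_\pm}\le\zeta$.
\end{definition}

Types add under sums, and $tE$ has type $(|t|\nu,|t|\zeta)$. A matrix of type $(\nu,\zeta)$ satisfies
\begin{equation}\label{eq:type}
\|E\|\le\nu+\zeta,\qquad\ns E\le2\sqrt r\,\nu+2\zeta.
\end{equation}
The next lemma has leading constant one in front of $\nu\sqrt r$, which is what makes our threshold sharp. Its starting inequality is familiar from soft thresholding \cite{KLT}.

\begin{lemma}\label{lem:thr}
If $Y-M_*$ has type $(\nu,\zeta)$ and $1\le l\le r$, then
\[
\nf{\cH_l(Y)-M_*}\le\nu\big(\sqrt r+2\sqrt l\big)+5\zeta\sqrt{r/l}.
\]
\end{lemma}
\begin{proof}
Let $E=Y-M_*$. Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\lambda_{r+j}(Y)\le\lambda_j(E)\le\nu_++\lambda_j(F_+),\qquad1\le j\le n-r.
\end{equation}
So the shift in \eqref{eq:H} satisfies $0\le\lambda\le\nu':=\nu_++\zeta/\sqrt l$.

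Let $\hat M$ be the projection of $Y-\lambda I$ onto the positive semidefinite cone, and put $H=\hat M-M_*$. The projection inequality $\langle Y-\lambda I-\hat M,M_*-\hat M\rangle\le0$ says that $\nf H^2\le\langle E-\lambda I,H\rangle$. Write $H=H_+-H_-$ for the positive and negative parts. Since $-M_*\preceq H\preceq\hat M$, both parts have rank at most $r+l$. Hence
\begin{align*}
\nf H^2&\le(\nu'-\lambda)\tr H_++(\nu_-+\lambda)\tr H_-+2\zeta\nf H\\
&\le\big[(\nu+\zeta/\sqrt l)\sqrt{r+l}+2\zeta\big]\nf H,
\end{align*}
because the two coefficients of the traces are nonnegative. Also, \eqref{eq:weyl} gives $\nf{\hat M-\cH_l(Y)}\le\nu\sqrt l+\zeta$. Adding the two bounds proves the lemma.
\end{proof}

The following proposition is proved in the Appendix, where $\mathcal E$ is defined.

\begin{prop}\label{pr:main}
There are an absolute constant $C_0\ge1$ and a function $\eta=\eta(\delta)$ of $\delta$ alone, tending to $0$ with $\delta$, such that the following holds on $\mathcal E$. Let the data be $(\delta^2,q)$-corrupted, and let $M$ be symmetric with $\Delta=M-M_*$ of rank at most $4r$.
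\begin{enumerate}
\item[(a)] $c_0\nf\Delta\le s(M)\le6\nf\Delta$.
\item[(b)] If $q=0$, then $\ns{G(M)-\Delta}\le C_0\delta\nf\Delta$. In general, $G(M)-\Delta$ has type $\big(C_0q\delta^{-1/2}\nf\Delta,\ C_0\sqrt\delta\,\nf\Delta\big)$.
\item[(c)] If $\nf\Delta\le\rho$ and $\|\Delta\|\le12\delta^{1/4}\rho$, then $\Gs(M)-\Delta$ has type $\big((\sqrt\pi+\eta)q\rho,\ \eta\rho\big)$.
\end{enumerate}
\end{prop}

We set $C_1=72C_0/c_0$ and take $\delta_0\le1/(2C_1)$. In the three proofs below, $\Delta=UU^\T-M_*$ and $G=G(UU^\T)$.

\begin{proof}[Proof of Theorem \ref{th:local}]
Let $H=U-XO$ with $\nf H=d(U)$. Then $UH^\T+HU^\T=\Delta+HH^\T$, and this matrix has rank at most $2r$. Lemma \ref{lem:tu} gives
\[
\nf{HH^\T}\le\sqrt{\sigma_r/8}\,\nf H\le0.4\nf\Delta.
\]
Since $C_0\delta\le0.05$, Proposition \ref{pr:main}(b) yields
\[
2\langle GU,H\rangle=\langle G,\Delta+HH^\T\rangle\ge(0.6-0.05\cdot1.4)\nf\Delta^2=0.53\nf\Delta^2.
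\]
Moreover $\|U\|\le(1+8^{-1/2})\sqrt{\sigma_1}$, so $\nf{GU}^2\le\ns G^2\|U\|^2\le2.1\sigma_1\nf\Delta^2$. Therefore
\[
d(U-\mu GU)^2\le\nf{H-\mu GU}^2\le d(U)^2-0.32\mu\nf\Delta^2.
\]
Apply Lemma \ref{lem:tu} once more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fast}]
Let $U=U_k$, $E=G-\Delta$ and $\zeta=C_0\delta\nf\Delta$, so that $\ns E\le\zeta$. By Proposition \ref{pr:main}(a), $V$ is acceptable whenever
\begin{equation}\label{eq:enough}
\nf{VV^\T-M_*}\le12\zeta.
\end{equation}

\emph{The spectral step.} Here $B=M_*-E$. We claim that with probability at least $1/2$,
\begin{equation}\label{eq:range}
\|(I-P)B\|\le2\zeta/\sqrt r.
\end{equation}
If $r'=n$, then $P=I$. Otherwise the $(2r+1)$-th singular value $\beta$ of $B$ is at most the $(r+1)$-th singular value of $E$, so $\beta\le\zeta/\sqrt r$. Work in an eigenbasis of $B$, ordered by decreasing modulus. Let $\Omega_1$ consist of the first $2r$ rows of $\Omega$, and $\Omega_2$ of the others.

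By Markov's inequality, $\|\Omega_2\|\le2n$ with probability at least $3/4$. Each row norm of $\Omega_1^{-1}$ is distributed as $1/|\cN(0,1)|$, so $\|\Omega_1^{-1}\|\le4n^{3/2}$ with probability at least $3/4$. Suppose that both bounds hold. Let $x$ be a unit vector with $Px=0$, and split $z=B^Lx$ into $(z_1,z_2)$ in the same way. Then $\Omega_1^\T z_1+\Omega_2^\T z_2=0$ and $\|z_2\|\le\beta^L$. By Jensen's inequality,
\[
\|Bx\|^L\le\|z\|\le(1+8n^{5/2})\beta^L\le(2\beta)^L,
\]
which proves \eqref{eq:range}. It follows that
\[
\nf{(I-P)M_*}\le\nf{(I-P)BP_X}+\nf{EP_X}\le3\zeta.
\]
Hence $\nf{PBP-M_*}\le(3\sqrt2+1)\zeta\le6\zeta$. Since $M_*$ competes with $VV^\T$ as an approximation of $PBP$, we obtain \eqref{eq:enough}.

Every iteration therefore ends, after at most two attempts in expectation. The acceptance rule gives $s(U_kU_k^\T)\le(C_1\delta)^ks(0)$, and Proposition \ref{pr:main}(a) gives the error bound.

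\emph{The gradient step.} Let $\rank X=r$ and $k\ge C\log(2r\kappa)$. Since $(C_1\delta)^k\le C_1\delta\,2^{1-k}$, the error bound gives $\nf\Delta\le\delta\sigma_r$. In particular $\lambda_r(UU^\T)\ge\sigma_r/2$.

Write $V=U-H$ and $Q=I-P_U$. The map $\Pi(Z)=Z-QZQ$ is an orthogonal projection on symmetric matrices, and its values have rank at most $2r$. We have $HU^\T+UH^\T=\Pi(G)$, and so
\[
VV^\T-M_*=-QM_*Q-\Pi(E)+HH^\T.
\]
As $QM_*=-Q\Delta$, we have $QM_*Q=Q\Delta M_*^\dagger\Delta Q$, where $\dagger$ denotes the pseudoinverse. Its Frobenius norm is at most $\nf\Delta^2/\sigma_r$. Next, $\nf{\Pi(E)}\le\zeta$ and $\nf H^2\le2\nf{GP_U}^2/\sigma_r\le8\nf\Delta^2/\sigma_r$. The sum of the three bounds is at most $\zeta+9\delta\nf\Delta\le12\zeta$, so the gradient step is accepted.
\end{proof}

\begin{remark}
If $q\le\delta^2/\sqrt r$, then Proposition \ref{pr:main}(b) and \eqref{eq:type} give $\ns{G-\Delta}\le4C_0\sqrt\delta\nf\Delta$. For small $\delta_0$, the two proofs above therefore also cover such data, with $4C_1\sqrt\delta$ in place of $C_1\delta$. Algorithm \ref{alg:2} is needed only for the sharp constant.
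\end{remark}

\begin{proof}[Proof of Theorem \ref{th:robust}]
Let $U=U_k$ and $\rho=\nf\Delta$. For small $\delta$, Proposition \ref{pr:main}(a),(b) and \eqref{eq:type} give
\[
\|G-\Delta\|\le2C_0\sqrt\delta\,\rho\le\theta\le6\delta^{1/4}\rho.
\]
Put $T=\mathcal T_\theta(G)$ and $\Delta'=M'-M_*=\Delta-T$. At most $2r$ singular values of $G$ exceed $\theta$, so $\rank\Delta'\le4r$. Also $\|\Delta'\|\le2\theta\le12\delta^{1/4}\rho$. Finally,
\[
\langle\Delta,T\rangle\ge\langle G,T\rangle-\theta\|T\|_*=\nf T^2,
\]
which implies $\nf{\Delta'}\le\rho$.

Thus Proposition \ref{pr:main}(c) applies to $M'$, and $M'-\Gs(M')-M_*$ has type $((\sqrt\pi+\eta)q\rho,\eta\rho)$. By Lemma \ref{lem:thr},
\[
\nf{U_{k+1}U_{k+1}^\T-M_*}\le\Big[(\sqrt\pi+\eta)\,q\big(\sqrt r+2\sqrt l\big)+5\eta\sqrt{r/l}\Big]\rho.
\]
We have $l\le r$, $2\sqrt l\le\varepsilon\sqrt r/2+2$ and $\sqrt{r/l}\le4/\varepsilon$. Since $q\sqrt{\pi r}\le1$ and $q\le\delta^2$, the bracket is at most
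\[
q\sqrt{\pi r}+\frac\varepsilon2+4\delta^2+\frac{22\,\eta(\delta)}\varepsilon.
\]
This is at most $q\sqrt{\pi r}+\varepsilon$ once $\delta$ is small in terms of $\varepsilon$.
\end{proof}

\section{Appendix}

\subsection{Proof of Proposition \ref{pr:main}}
Let $\psi(x)=xe^{-x^2}$. Fix an odd, nondecreasing, $1$-Lipschitz function $\chi\in C^2(\R)$ with $\chi(x)=1$ for $x\ge2$. Let $\mathcal E$ be the event on which Lemma \ref{lem:sparse} holds and Lemma \ref{lem:lip} holds for
\[
(h,R)=(\psi,\,3\sqrt\delta/c_0)\qquad\text{and}\qquad(h,R)=(\chi,\,12/\sqrt\delta).
\]
For large $C_*$, it has the probability stated in Section 4.

\emph{Step 1: the weights.} Let $J=\{i:\ta_i\ne a_i\}$. By Lemma \ref{lem:sparse}, the indicator of the complement of $J$ satisfies \eqref{eq:omega} with right sides $\delta^2m$ and $7\delta$. For any solution $\omega$ of \eqref{eq:omega}, the matrix
\[
F:=\frac1m\sum_{i\in J}\omega_i\tD_i
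=\frac1m\sum_i\omega_i\tD_i-\frac1m\sum_iD_i+\frac1m\sum_i\big(1-\omega_i1_{i\notin J}\big)D_i
\]
satisfies $\ns F\le C\delta$, again by Lemma \ref{lem:sparse}. Let $h_i\in[-1,1]$ be arbitrary, and put
\[
A=\frac1m\sum_{i\in J}\omega_ih_i\tD_i,\qquad\beta=\frac1m\sum_{i\in J}\omega_ih_i\in[-q,q].
\]
Then
\[
\pm(A+\beta I)\preceq\frac1m\sum_{i\in J}\omega_i\ta_i\ta_i^\T\preceq qI+F.
\]
Taking $\nu_\pm=q\mp\beta$, we see that \emph{$A$ has type $(2q,C\delta)$}.

\emph{Step 2: part (a).} If $\Delta=0$, most residuals vanish, so $s(M)=0$ and all three claims are trivial. Otherwise put
\[
Z=\frac\Delta{\nf\Delta},\qquad u=u(Z),\qquad u_i=u_i(Z),\qquad
\tu_i=\frac{\ta_i^\T M\ta_i-\ty_i-\tr\Delta}{\nf\Delta}.
\]
Then $\tu_i=u_i$ for every unchanged equation. With $b=\med_i\tu_i$ and $\bar s=\med_i|\tu_i-b|$, we have $e_i=\nf\Delta(\tu_i-b)$ and $s(M)=\bar s\nf\Delta$. In all expectations below, $Z$, $b$ and $\bar s$ are held fixed.

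For $|x|\le10$, the indicators of $\{u<x\}$ and $\{u\le x\}$ lie between the two functions
\[
\tfrac12\big[1-\chi\big((u-x)/\sqrt\delta\pm2\big)\big].
\]
These functions agree unless $|u-x|\le4\sqrt\delta$. Let $I_0$ be an interval or half-line with its finite endpoints in $[-10,10]$. Lemmas \ref{lem:lip} and \ref{lem:gauss}(ii) show that
\begin{equation}\label{eq:cdf}
\Big|\frac1m\#\{i:u_i\in I_0\}-\PP(u\in I_0)\Big|\le C\delta^{1/4}.
\end{equation}
The same holds for the $\tu_i$, since at most $\delta^2m$ of them differ from the $u_i$.

Chebyshev's inequality gives $\PP(|u|\le3)\ge7/9$. So more than half of the $\tu_i$ lie in $[-3,3]$, whence $|b|\le3$ and $\bar s\le6$. By \eqref{eq:cdf} and the definition of a median,
\begin{equation}\label{eq:median}
\Big|\PP(u\le b)-\frac12\Big|+\Big|\PP(|u-b|\le\bar s)-\frac12\Big|\le C\delta^{1/4}.
\end{equation}
The choice of $c_0$ forces $\bar s\ge c_0$, which proves (a).

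\emph{Step 3: part (b).} For any $h:\R\to[-1,1]$,
\begin{equation}\label{eq:split}
\frac1m\sum_i\omega_ih(\tu_i)\tD_i=\frac1m\sum_ih(u_i)D_i+\frac1m\sum_iz_iD_i+A.
\end{equation}
Here $A$ is the matrix of Step 1 with $h_i=h(\tu_i)$, and $z_i=\omega_ih(\tu_i)1_{i\notin J}-h(u_i)$. Since $\|z\|_\infty\le2$ and $\|z\|_1\le4\delta^2m$, the middle term has $\cS$-norm at most $CK\delta^2$.

Take $h(x)=\psi(t(x-b))$ with $t=\sqrt\delta/\bar s\in[\sqrt\delta/6,\sqrt\delta/c_0]$. The left side of \eqref{eq:split} is then $2t\,G(M)/\nf\Delta$. By Lemma \ref{lem:lip}, the first term on the right is within $C\delta^{3/2}$ of $\E[h(u)D]$ in $\cS$-norm. Since $|\psi(x)-x|\le|x|^3$ and $\E[(u-b)D]=2Z$, Lemma \ref{lem:gauss}(i) gives
\[
\nf{\E[h(u)D]-2tZ}\le t^3\big(2\E(u-b)^6\big)^{1/2}\le C\delta^{3/2}.
\]
Dividing by $2t$, we obtain
\[
\Ns{\frac{G(M)}{\nf\Delta}-Z-\frac A{2t}}\le C\delta.
\]
If $q=0$, then $A=0$. In general $A$ has type $(2q,C\delta)$. This proves (b).

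\emph{Step 4: part (c).} By homogeneity we may assume $\rho=1$. Here $o(1)$ denotes a quantity bounded by a function of $\delta$ alone that tends to $0$ with $\delta$.

Take $h(x)=\sgn(x-b)$ in \eqref{eq:split}, and put $\Sigma=\E[h(u)D]$. By \eqref{eq:cdf}, replacing $h$ with $\chi((\cdot-b)/\sqrt\delta)$ changes at most $C\delta^{1/4}m$ of the numbers $h(u_i)$. By \eqref{eq:sparse}, this changes $\frac1m\sum_ih(u_i)D_i$ by at most $CK\delta^{1/4}$ in $\cS$-norm. By Lemma \ref{lem:gauss}(i),(ii), it changes the expectation by at most $C\delta^{1/8}$. Lemma \ref{lem:lip} applies to the smoothed function, and we conclude that
\[
\Ns{\frac1m\sum_ih(u_i)D_i-\Sigma}=o(1).
\]
Write $s=s(M)\le6$. By \eqref{eq:split} and Step 1, $\Gs(M)-\Delta$ has type
\[
\big(2\gamma sq,\ \nf{\gamma s\Sigma-\Delta}+o(1)\big).
\]
It remains to show that
\begin{equation}\label{eq:remains}
2\gamma s\le\sqrt\pi+o(1),\qquad\nf{\gamma s\Sigma-\Delta}=o(1).
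\end{equation}

If $\nf\Delta\le\delta^{1/8}$, both statements follow from (a) and $\nf\Sigma\le\sqrt2$. Otherwise $\|Z\|\le12\delta^{1/8}$, and $u$ is within $o(1)$ of $\cN(0,2)$ in Kolmogorov distance. Then \eqref{eq:median} gives $b=o(1)$ and $\bar s=\sqrt2z_0+o(1)$, so
\begin{equation}\label{eq:scale}
\gamma s=\Big(\frac{\sqrt\pi}2+o(1)\Big)\nf\Delta.
\end{equation}
As $\E u^2=2$ gives uniform integrability, we also have
\[
\langle\Sigma,Z\rangle=\E[u\sgn(u-b)]=\E|\cN(0,2)|+o(1)=\frac2{\sqrt\pi}+o(1).
\]

Finally, we show that $\Sigma$ is nearly parallel to $Z$. Let $\varphi(x)=\chi((x-b)\delta^{-1/20})$. By Lemma \ref{lem:gauss}(i),(ii), $\nf{\Sigma-\E[\varphi(u)D]}=o(1)$. In an eigenbasis of $Z$ we have $u=\sum_j\lambda_j(g_j^2-1)$, and $\E[\varphi(u)D]$ is diagonal by sign symmetry. Two Gaussian integrations by parts give its entries:
\[
\E[\varphi(u)(g_j^2-1)]=2\lambda_j\E[\varphi'(u)g_j^2]=2\lambda_j\E\varphi'(u)+4\lambda_j^2\,\E[\varphi''(u)g_j^2].
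\]
Its Frobenius distance from the line $\R Z$ is therefore at most $4\|\varphi''\|_\infty\|Z\|\le C\delta^{1/40}$. Hence $\nf{\Sigma-\frac2{\sqrt\pi}Z}=o(1)$. Together with \eqref{eq:scale}, this proves \eqref{eq:remains}.\qed

\subsection{Proof of Theorem \ref{th:lower}}
We use the moment matching method of \cite{DKS,DKoS}. The point is to match three moments at the lowest possible cost. The constants $c_r,C_r$ depend only on $r$.

\emph{Step 1: the corruption.} The value $y=\|X^\T a\|^2$ has the $\chi^2_r$ density $f$. From $(yf)'=(r-y)f/2$ and Stirling's inequality,
\[
\frac{\E(y-r)_+}r=2f(r)=\frac{(r/2)^{r/2}e^{-r/2}}{\Gamma(r/2+1)}<\frac1{\sqrt{\pi r}}.
\]
Fix a large $\Lambda>r$. We keep $y$, the direction of $X^\T a$, and the component $(I-P_X)a$. Only the squared length of $X^\T a$ may change:
\begin{itemize}
\item if $y>r$, then with probability $\frac{y-r}{y-1/\Lambda}$ it is redrawn uniformly from $[\frac1{2\Lambda},\frac3{2\Lambda}]$;
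\item if $y\le r$, then with probability $\frac{r-y}{\Lambda-y}$ it is redrawn uniformly from $[\frac\Lambda2,\frac{3\Lambda}2]$.
\end{itemize}
For large $\Lambda=\Lambda(r)$, the probability of a change is
\[
q_r\le\frac{\E(y-r)_+}{r-1/\Lambda}+\frac r{\Lambda-r}<\frac1{\sqrt{\pi r}}.
\]
Let $\mathcal P_X$ be the law of the altered pair $(\ta,y)$, and put $x=X^\T\ta$. The law of $(x,y)$ does not depend on $X$. Given $y$, the vector $x$ is bounded and rotation invariant, and $\E[\|x\|^2\mid y]=r$. Since $f$ is bounded below on compact subsets of $(0,\infty)$, the law of $x$ is at most $C_r$ times $\cN(0,I_r)$.

\emph{Step 2: correlations.} Let $\mathcal P_0=\cN(0,I_n)\otimes\chi^2_r$. Let $H_\alpha$ be the orthonormal Hermite polynomials on $\R^r$, and put
\[
F_{j,y}=\sum_{|\alpha|=j}\E[H_\alpha(x)\mid y]\,H_\alpha.
\]
By rotation invariance, $F_{j,y}$ is radial. It therefore vanishes for odd $j$. For even $j$ it equals $\E[\ell_j(x)\mid y]\,\ell_j$, where $\ell_j$ is the normalized radial orthogonal polynomial of degree $j$. Since $\ell_2(x)$ is a multiple of $\|x\|^2-r$, we get $F_{2,y}=0$. Moreover $\E_y\|F_{j,y}\|_{L^2}^2\le\E\ell_j(x)^2\le C_r$ for even $j$.

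For $0<\varrho<1$, let $\mathcal P_X^\varrho$ be the law of $(\varrho\ta+\sqrt{1-\varrho^2}\,g,\,y)$, with an independent standard Gaussian $g$. By Mehler's formula, its density with respect to $\mathcal P_0$ is
\[
L_X(a,y)=\sum_{j\ge0}\varrho^jF_{j,y}(X^\T a).
\]
Let $\vartheta=\|X^\T X'\|$. Terms of different degrees are orthogonal. Identifying $F_{j,y}$ with a symmetric $j$-tensor, the correlation of $F_{j,y}(X^\T a)$ and $F_{j,y}(X'^\T a)$ is the quadratic form of $(X^\T X')^{\otimes j}$ at that tensor. It is thus at most $\vartheta^j\|F_{j,y}\|_{L^2}^2$. Summing over even $j\ge4$, we obtain, uniformly in $\varrho$,
\begin{equation}\label{eq:corr}
\E_{\mathcal P_0}[L_XL_{X'}]-1\le\frac{C_r\vartheta^4}{1-\vartheta^2}.
\end{equation}

Now let $X,X'$ be independent and uniform. Each entry of $X^\T X'$ is distributed as a coordinate of a random unit vector, so
\[
\PP(\vartheta^2>t)\le2r^2e^{-nt/(2r^2)}.
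\]
Also $\E(1-\vartheta^2)^{-2}\le C_r$ for large $n$. Indeed, we may let $X$ consist of the first $r$ coordinate vectors, and let $X'$ span the columns of a Gaussian matrix $N\in\R^{n\times r}$. If $N_2$ denotes the last $n-r$ rows of $N$, then
\[
(1-\vartheta^2)^{-1}\le\nf N^2\,\tr\big((N_2^\T N_2)^{-1}\big).
\]
Each diagonal entry of this inverse is the reciprocal of a $\chi^2_{n-2r+1}$ variable, and Cauchy--Schwarz gives the bound.

\emph{Step 3: one query.} Let $\tau=n^{-1+\varepsilon}$ and $|\phi|\le1$. Suppose that the set
\[
\mathcal V=\{X:\E_{\mathcal P_X}\phi-\E_{\mathcal P_0}\phi>\tau\}
\]
has probability $w>0$. The average of $\mathcal P_X$ over $\mathcal V$ is at distance at least $\tau$ from $\mathcal P_0$ in the total variation norm. This norm is lower semicontinuous under weak convergence, and its square is at most the $\chi^2$ divergence. Averaging \eqref{eq:corr} over $\mathcal V\times\mathcal V$ and letting $\varrho\to1$, we get, for $t=n^{-1+3\varepsilon/4}$,
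\[
\tau^2\le C_r\,\E\Big[\frac{\vartheta^4}{1-\vartheta^2}\,\Big|\,X,X'\in\mathcal V\Big]\le C_rt^2+C_rw^{-2}e^{-nt/(4r^2)}.
\]
The last step splits at $\vartheta^2=t$ and uses Cauchy--Schwarz. Since $t=o(\tau)$, it follows that $w\le\exp(-c_rn^{3\varepsilon/4})$ for large $n$. The same bound holds for $-\phi$.

\emph{Step 4: conclusion.} Fix the internal randomness of the algorithm, and consider the run in which every query $\phi$ receives the answer $\E_{\mathcal P_0}\phi$. Its queries and its output $U$ do not depend on $X$. By Step 3 and a union bound over $\exp(n^{\varepsilon/2})$ queries, all these answers are admissible for $\mathcal P_X$ with probability $1-o(1)$. Finally,
\[
\nf{UU^\T-XX^\T}^2\ge\nf{(I-P_U)X}^2=r-\nf{P_UX}^2,
\]
and $\E\nf{P_UX}^2\le r^2/n$. Since $\nf{M_*}^2=r$, Markov's inequality finishes the proof.\qed

\begin{thebibliography}{99}

\bibitem{BR} A. Buna and P. Rebeschini, Robust gradient descent for phase retrieval, arXiv:2410.10623.

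\bibitem{CLL} J.-F. Cai, H. Li and J. Li, Weighted Riemannian optimization for solving quadratic equations from Gaussian magnitude measurements, arXiv:2604.13678.

\bibitem{CP} E. J. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001).

\bibitem{CCD} V. Charisopoulos, Y. Chen, D. Davis, M. D\'iaz, L. Ding and D. Drusvyatskiy, Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence, \emph{Found. Comput. Math.} 21 (2021).

\bibitem{CC} Y. Chen and E. J. Cand\`es, Solving random quadratic systems of equations is nearly as easy as solving linear systems, arXiv:1505.05114.

\bibitem{CCG} Y. Chen, Y. Chi and A. Goldsmith, Exact and stable covariance estimation from quadratic sampling via convex programming, arXiv:1310.0807.

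\bibitem{DB} S. Das and J. Batra, Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity, arXiv:2601.18245.

\bibitem{DKK} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart, Robust estimators in high dimensions without the computational intractability, \emph{SIAM J. Comput.} 48 (2019).

\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, arXiv:1611.03473.

\bibitem{DKoS} I. Diakonikolas, W. Kong and A. Stewart, Efficient algorithms and lower bounds for robust linear regression, arXiv:1806.00040.

\bibitem{DR} J. C. Duchi and F. Ruan, Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval, arXiv:1705.02356.

\bibitem{FS} S. Foucart and S. Subramanian, Iterative hard thresholding for low-rank recovery from rank-one projections, arXiv:1810.11749.

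\bibitem{FJPY} M. P. Friedlander, H. Jeong, Y. Plan and \"O. Y{\i}lmaz, NBIHT: an efficient algorithm for 1-bit compressed sensing with optimal error decay rate, \emph{IEEE Trans. Inform. Theory} 68 (2022).

\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, \emph{SIAM Rev.} 53 (2011).

\bibitem{HW} P. W. Holland and R. E. Welsch, Robust regression using iteratively reweighted least-squares, \emph{Comm. Statist. Theory Methods} 6 (1977).

\bibitem{HX} M. Huang and Z. Xu, Solving systems of quadratic equations via exponential-type gradient descent algorithm, arXiv:1806.00904 (June 2018 version).

\bibitem{Kea} M. Kearns, Efficient noise-tolerant learning from statistical queries, \emph{J. ACM} 45 (1998).

\bibitem{KLT} V. Koltchinskii, K. Lounici and A. B. Tsybakov, Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, \emph{Ann. Statist.} 39 (2011).

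\bibitem{KRT} R. Kueng, H. Rauhut and U. Terstiege, Low rank matrix recovery from rank one measurements, arXiv:1410.6913.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LCD} S. Li, Y. Cheng, I. Diakonikolas, J. Diakonikolas, R. Ge and S. J. Wright, Robust second-order nonconvex optimization and its application to low rank matrix sensing, arXiv:2403.10547.

\bibitem{LMCC} Y. Li, C. Ma, Y. Chen and Y. Chi, Nonconvex matrix factorization from rank-one measurements, arXiv:1802.06286.

\bibitem{LH} Z. Li and M. Huang, Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity, arXiv:2604.00060.

\bibitem{LWZ} X. Liu, Z. Wen and Y. Zhang, An efficient Gauss--Newton algorithm for symmetric low-rank product matrix approximations, \emph{SIAM J. Optim.} 25 (2015).

\bibitem{M1} A. D. McRae, Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization, arXiv:2505.02636.

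\bibitem{M2} A. D. McRae, Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements, arXiv:2609.06146.

\bibitem{SWW} S. Sanghavi, R. Ward and C. D. White, The local convexity of solving systems of quadratic equations, arXiv:1506.07868.

\bibitem{SZ} D. St\"oger and Y. Zhu, Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity, arXiv:2408.13276.

\bibitem{TMC} T. Tong, C. Ma and Y. Chi, Low-rank matrix recovery with scaled subgradient methods: fast and robust convergence without the condition number, arXiv:2010.13364.

\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, Low-rank solutions of linear matrix equations via Procrustes flow, \emph{Proc. ICML} (2016), arXiv:1507.03566.

\bibitem{ZCL} H. Zhang, Y. Chi and Y. Liang, Median-truncated nonconvex approach for phase retrieval with outliers, arXiv:1603.03805.

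\end{thebibliography}
\end{document}
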